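# A Decoupling Theorem for Mixed Integer Recourse and Tight Worst-Case Bounds for the Generalized Benders' Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Benders' algorithm of Hassanzadeh and Ralphs solves two-stage stochastic problems with mixed integer recourse by collecting affine bounds in the leaves of one branch-and-bound tree. We show that with $K$ scenarios it can need $2^K$ iterations, even when the tree has two leaves and the first stage is a single continuous variable. The main tool is a decoupling theorem. On a polytope, every function computed by a ReLU network with $n$ neurons is exactly the expected recourse function of a polynomial-size problem with $n$ scenarios and one binary recourse variable. Feasibility of any mixed binary system with $n$ binary variables reduces to such a problem with one first-stage variable. NP-hardness persists when the recourse is a minimum cost flow problem with one fixed-charge arc. Finally, we determine how many affine bounds the master problem must keep, assuming a continuous first stage, bounded integer variables, and recourse that is feasible for every integer assignment. For a tree with $N=2^r$ leaves, the worst case is exactly $KN^K$.

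## 1 Introduction

The subject of this paper is the two-stage stochastic optimization problem

$$\min_{x\in\mathcal P_1}\Psi(x),\qquad \Psi(x)=c^\top x+\sum_{\omega=1}^K p_\omega\,\phi(h_\omega-T_\omega x), \tag{SP}$$

with $n_1$ first-stage variables and $K$ listed scenarios of probabilities $p_\omega>0$. The second stage has $r$ integer variables $y$ and any number of continuous variables $v$. Its value function is

$$\phi(\beta)=\min_{y\in Y}\phi^y(\beta),\qquad \phi^y(\beta)=\min_v\{q_I^\top y+q_C^\top v\mid W_Iy+W_Cv\ge\beta\}. \tag{RV}$$

Each $\phi^y$ is convex, but $\phi$ usually is not.

Hassanzadeh and Ralphs (2014) extend Benders' method to this setting. Their algorithm solves all subproblems in one branch-and-bound tree, whose leaves accumulate affine lower bounds. They show that, under a finiteness assumption, one tree can describe all of $\phi$, and they give a finite convergence theorem. They leave open how the method scales, and they single out the deletion of obsolete parts of the master problem as a key issue.

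One might hope to improve finite convergence to an efficient bound when the tree is small and the first stage has low dimension. This is possible for a tree with one leaf. In that case $K$ affine bounds prove optimality, and for $n_1=1$ polynomially many iterations suffice. With two leaves, however, the numbers of choices in different scenarios can multiply, even on a line.

*Example 1.* Let $\mathcal P_1=[0,4]$, and let two equally likely scenarios have the recourse costs

$$\min\{4x-8,\ 8-4x\}\qquad\text{and}\qquad\min\{2|x-2|-1,\ 1\}.$$

Each cost is a minimum of two convex functions, so it needs one binary variable. The second has concave kinks at $1$ and $3$ and a convex kink at $2$. The concave kink of the first cost absorbs this convex kink. The expected cost is concave, with slopes $2,1,-1,-2$. Each of the four assignments of the two binary variables is optimal on its own interval. ■

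We show that this cancellation can be repeated with formulations of polynomial size. We work under the following assumptions.

**A1** All data are rational, and $\mathcal P_1$ is a nonempty polytope. In particular, the first stage is continuous.

**A2** $Y$ is the set of integer points of a given bounded box.

**A3** $\phi^y(h_\omega-T_\omega x)$ is finite for every $y\in Y$, every scenario $\omega$ and every $x\in\mathcal P_1$.

These assumptions are stronger than those of Hassanzadeh and Ralphs, and all our instances satisfy them. The lower bounds therefore hold in their setting too, after the usual conversion to equality form.

Section 2 reviews earlier work. Section 3 proves the decoupling theorem, which distributes the units of a piecewise linear circuit over scenarios that share only $x$. Section 4 shows that (SP) is NP-hard with one first-stage variable and one binary recourse variable, even for network recourse. Section 5 shows that a tree with $N$ leaves that proves optimality never needs more than $KN^K$ affine bounds, and that this number is attained when $N=2^r$. Section 6 gives a lower bound of $N^K$ iterations for these $N$. It is matched up to a polynomial factor when $n_1=1$ and every leaf is reoptimized in each iteration. Section 7 discusses the limits of the results.

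## 2 Related Work

The L-shaped method for linear recourse is due to Van Slyke and Wets (1969). Wolsey (1981) derived dual functions from branch-and-bound trees, and Carøe and Tind (1998) used dual functions as optimality cuts. Hassanzadeh and Ralphs (2014) introduced the single-tree algorithm studied here. Bolusani and Ralphs (2022) developed the framework further for multilevel problems.

Known lower bounds address other sources of difficulty. Dey et al. (2023) bound the number of leaves of a tree. Zhang and Sun (2022) bound the iterations of dual dynamic programming in terms of tolerance, horizon and state dimension. Basu et al. (2023) prove oracle lower bounds that are exponential in the number of integer variables, for convex problems without scenario structure. Our instances are explicit, have one first-stage variable, and can be taken to have a tree with two leaves.

Table 2.1 lists the closest complexity results that we know. Brand et al. (2021) solve two-stage mixed integer linear problems in polynomial time when the block dimensions and matrix entries are bounded. Cslovjecsek et al. (2023) prove NP-hardness with one integer first-stage variable and blocks of constant size. Their blocks test divisibility by primes, using general integer variables. In our instances, the only discrete decision in a scenario is a choice between two linear programs.

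| | First-stage variables | Integer recourse variables | Continuous recourse variables | Result |
|---|---|---|---|---|
| Linear recourse | any number, continuous | none | any number | polynomial |
| Brand et al. (2021) | fixed number | fixed number | fixed number | polynomial for bounded matrix entries |
| Cslovjecsek et al. (2023) | one, integer | fixed number, general | none | NP-hard |
| This paper | one, continuous | one, binary | any number | NP-hard |

Table 2.1: Complexity when the number of scenarios is part of the input

A related problem is to minimize a sum of terms, each the minimum of a convex function and a constant. It is NP-hard in variable dimension (Barratt et al., 2020). On a line, however, each such term switches between its two alternatives at most twice.

Several ingredients of our proofs are known. Repeated folding gives exponentially many linear pieces (Telgarsky, 2016; Yarotsky, 2017), and its linear relaxation gives compact descriptions of convex sets and functions (Ben-Tal and Nemirovski, 2001; Beach et al., 2022). A ReLU network has a formulation with one binary variable per neuron, in which the layers couple these variables (Fischetti and Jo, 2018). It is also a difference of two small linear programs (Hertrich and Loho, 2024), and Lemma 1 is a version of this fact. The new step is to write the subtracted convex function as a sum of *independent* binary choices.

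Pardalos and Vavasis (1991) showed that one concave direction makes quadratic programming NP-hard. The four-arc gadget in Theorem 3 adapts the counting networks of Zadeh (1973) and Disser and Skutella (2019). The idea of encoding PARTITION in two perturbed counters also comes from the latter paper. The progress measure in Theorem 6 is the one used by Radzik (1992) for Newton's method.

## 3 Decoupled Reformulation

We first specify the functions to be represented.

**Definition 1** A *circuit with $n$ units* consists of affine functions $a_1,\dots,a_n$ and an output function $G$. The function $a_j(x,u)$ depends only on $x$ and $u_1,\dots,u_{j-1}$. The function $G(x,u)$ is finite and is given as the value of a linear minimization problem whose right-hand side is affine in $(x,u)$. It comes with a Lipschitz constant $\Lambda>0$ with respect to $u$ in the $\ell_1$ norm. The circuit computes

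$$F(x)=G(x,z(x)),\qquad\text{where } z_j(x)=|a_j(x,z_1(x),\dots,z_{j-1}(x))|.$$

Since $\max\{a,0\}=(a+|a|)/2$, a ReLU network with $n$ hidden neurons and an affine output is a circuit with $n$ units, whatever its depth.

*Example 2.* For $n_1=1$, the *chain* with thresholds $d_1,\dots,d_n$ has $a_j=u_{j-1}-d_j$, where $u_0=x$. The *dyadic chain* has $d_j=2^{n-j}$. By induction on $j$, its unit $z_j(x)$ is the distance from $x\in[0,2^n]$ to the nearest odd multiple of $2^{n-j}$. With $G=|u_n-\tfrac12|$, it computes the sawtooth

$$F(x)=\operatorname{dist}\big(x,\mathbb Z+\tfrac12\big),\qquad x\in[0,2^n], \tag{3.1}$$

which has $2^n$ zeros. ■

Relaxing the equations of a circuit gives the polyhedron

$$U(x)=\{u\in\mathbb R^n\mid u_j\ge a_j(x,u),\ u_j\ge-a_j(x,u),\ j=1,\dots,n\}.$$

Rapidly decreasing weights make this relaxation exact. Let $\gamma\ge1$ bound the absolute value of the coefficient of every $u_i$ in every $a_j$. Put $\rho=2\gamma+1$ and define

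$$S_0(u)=0,\qquad S_k(u)=\rho S_{k-1}(u)+u_k,\qquad s_k(x)=S_k(z(x)).$$

**Lemma 1** *For all $x$, all $u\in U(x)$ and all $0\le k\le n$,*

$$S_k(u)-s_k(x)\ \ge\ \sum_{j\le k}|u_j-z_j(x)|.$$

*Hence, if a function $H$ of $u_1,\dots,u_k$ is $\lambda$-Lipschitz in the $\ell_1$ norm, then $z(x)$ minimizes $H+\lambda S_k$ over $U(x)$.*

**Proof.** Let $\Delta=u-z(x)$ and $E_k=\sum_{j\le k}|\Delta_j|$. The case $k=0$ is trivial. For $k\ge1$ we have $u_k\ge|a_k(x,u)|\ge z_k(x)-\gamma E_{k-1}$. Thus $\Delta_k\ge-\gamma E_{k-1}$, which implies $\Delta_k\ge|\Delta_k|-2\gamma E_{k-1}$. By induction,

$$S_k(\Delta)=\rho S_{k-1}(\Delta)+\Delta_k\ge(\rho-2\gamma)E_{k-1}+|\Delta_k|=E_k.$$

The second claim follows because $H(u)\ge H(z(x))-\lambda E_k$. ■

By the lemma, the function

$$C(x):=F(x)+\Lambda s_n(x)=\min_{u\in U(x)}\{G(x,u)+\Lambda S_n(u)\} \tag{3.2}$$

is the value of a linear program. It remains to produce the concave function $-s_n$. Put $\mu=\gamma+\rho$. Then $\gamma s_{j-1}-z_j=\mu s_{j-1}-s_j$, so the following sum telescopes:

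$$\sum_{j=1}^k\mu^{k-j}\,(\gamma s_{j-1}-z_j)=-s_k. \tag{3.3}$$

Each summand will need only one binary variable, which chooses the sign of $a_j$. As in Example 1, the convex term that makes one choice representable is cancelled by the earlier summands.

**Theorem 1** *Let $F$ be computed by a rational circuit with $n=rK$ units, where $r,K\ge1$, and let $\mathcal P_1$ be a nonempty rational polytope. In polynomial time one can construct an instance of (SP) satisfying A1–A3 with $\Psi=F$ on $\mathcal P_1$. The instance has $K$ equally likely scenarios, $Y=\{0,1\}^r$ and $c=0$, and only $h_\omega$ is random.*

**Proof.** Index the units by $j(k,i)=(k-1)r+i$, for $k\le K$ and $i\le r$. For $b\in\{0,1\}$, define the affine function

$$R_j^b(x,w)=K\Lambda\mu^{n-j}\big(\gamma S_{j-1}(w)+(-1)^b a_j(x,w)\big).$$

Choose $M$ with $|R_j^b(x,z(x))|<M/2$ for all $j$, $b$ and $x\in\mathcal P_1$. Bounding $z_1,\dots,z_n$ in turn gives such an $M$ of polynomial encoding length. The recourse problem in scenario $\omega$ is

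$$\begin{aligned}
\min\ \ &G(x,u)+\Lambda S_n(u)+\sum_{i=1}^r\theta_i\\
\text{s.t.}\ \ &u\in U(x),\quad w\in U(x),\quad y\in\{0,1\}^r,\\
&\theta_i\ge R^0_{j(k,i)}(x,w)-My_i-M\,\mathbf 1[k\ne\omega] &&\forall\, i\le r,\ k\le K,\\
&\theta_i\ge R^1_{j(k,i)}(x,w)-M(1-y_i)-M\,\mathbf 1[k\ne\omega] &&\forall\, i\le r,\ k\le K,
\end{aligned}\tag{3.4}$$

where $G$ is replaced by its linear program. Both $x$ and $\omega$ occur only in the right-hand side, and the coefficients of $x$ do not depend on $\omega$. So (3.4) has the form (RV) with right-hand side $h_\omega-Tx$, and it has polynomial size.

Fix $y$. The problem splits into two blocks. The first contains $u$ and the variables describing $G$, and its value is $C(x)$. The second contains $w$ and $\theta$. By Lemma 1, the point $w=z(x)$ minimizes all the functions $R_j^b(x,\cdot)$ over $U(x)$ simultaneously, so it is optimal in the second block.

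At this point, the row with $k=\omega$ and $b=y_i$ bounds $\theta_i$ by a number greater than $-M/2$. Every other row bounds $\theta_i$ by a number less than $-M/2$, and is therefore strictly slack. It follows that

$$\phi^y(h_\omega-Tx)=C(x)+\sum_{i=1}^rR^{y_i}_{j(\omega,i)}(x,z(x)),$$

which proves A3. Moreover,

$$\min_{b\in\{0,1\}}R_j^b(x,z(x))=K\Lambda\mu^{n-j}\big(\gamma s_{j-1}(x)-z_j(x)\big).$$

Minimizing over $y$, averaging over $\omega$ and applying (3.3) gives $\Psi=C-\Lambda s_n=F$. ■

The total of $rK=n$ binary variables cannot be reduced in general. With $r$ binary variables and $K$ scenarios, $\Psi$ is a minimum of $2^{rK}$ convex functions. A convex function lying above the sawtooth (3.1) vanishes at no more than one of its $2^n$ zeros. Every representation of the sawtooth therefore has $rK\ge n$.

## 4 Hardness With One First-Stage Variable

The signs of $a_1,\dots,a_n$ in the dyadic chain run through all $2^n$ patterns as $x$ varies. A convex output function can read these signs. This lets one continuous linking variable replace all the constraints that couple the binary variables of a mixed binary system.

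**Theorem 2** *Consider a rational system $A_Ib+A_Cv\ge e$ with $b\in\{0,1\}^{rK}$ and $v$ continuous. In polynomial time one can construct an instance of the form given in Theorem 1, with $n_1=1$, whose optimal value is zero if the system is feasible and positive otherwise.*

**Proof.** Let $n=rK$ and $H(b)=\min_v\|(e-A_Ib-A_Cv)^+\|_1$. This function is $\lambda$-Lipschitz in the $\ell_1$ norm, where $\lambda\ge1$ bounds the $\ell_1$ norms of the columns of $A_I$. Take the dyadic chain on $\mathcal P_1=[0,2^n]$, with output function

$$G(x,u)=\min_{b\in[0,1]^n}\Big\{H(b)+\lambda\sum_{j=1}^n\big[(b_j-u_j-a_j)^++(1-b_j-u_j+a_j)^+\big]\Big\},$$

where $a_j=u_{j-1}-2^{n-j}$. This is the value of a linear program, and it is $4\lambda$-Lipschitz in $u$. By Theorem 1, it suffices to show that the minimum of $F$ on $\mathcal P_1$ equals the minimum of $H$ on $\{0,1\}^n$.

Let $u=z(x)$. Put $b_j^*=1$ if $a_j\ge0$, and $b_j^*=0$ otherwise. In the first case, the second penalty term for $j$ is $1-b_j$. In the second case, the first penalty term is $b_j$. The total penalty is thus at least $\lambda\|b-b^*\|_1$, and so $F(x)\ge H(b^*)$.

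Conversely, let $b\in\{0,1\}^n$. Put $u_n=\tfrac12$ and $u_{j-1}=2^{n-j}+(2b_j-1)u_j$ for $j=n,\dots,1$. By induction, $\tfrac12\le u_j\le2^{n-j}-\tfrac12$. Hence $x=u_0$ lies in $\mathcal P_1$, with $z_j(x)=u_j$ and $a_j=(2b_j-1)u_j$. All penalty terms vanish at $b$, so $F(x)\le H(b)$. ■

Applied to the clause inequalities of a formula, the theorem shows that (SP) is NP-hard for $n_1=r=1$ and $Y=\{0,1\}$. It also determines the exponent, conditionally. The strong exponential time hypothesis (Impagliazzo and Paturi, 2001) states that no single $\delta>0$ allows $k$-SAT on $n$ variables to be solved in time $O((2-\delta)^n)$ for every $k$. Under this hypothesis, for each fixed $r\ge1$ and $\delta>0$, no algorithm solves the instances of Theorem 2 in time $(2-\delta)^{rK}$ times a polynomial in the input length. Enumeration solves them with $2^{rK}$ linear programs.

Hardness does not depend on the generality of the linear program in (3.4). For chains, the construction can be carried out with flows.

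**Theorem 3** *Problem (SP) is NP-hard when $n_1=1$ and the recourse is a single-commodity minimum cost flow problem in which exactly one arc has a fixed charge. The graph and its nonnegative costs are the same in all scenarios. The node supplies are scenario-dependent affine functions of $x$, and the probabilities are part of the input.*

**Proof.** We reduce from PARTITION. Given positive integers $\nu_1,\dots,\nu_n$ with $n\ge2$, the task is to decide whether $\sum_j\sigma_j\nu_j=0$ for some signs $\sigma_j\in\{\pm1\}$. Put

$$D=1+\sum_j\nu_j,\qquad d_j=D\,2^{n-j},\qquad d_j'=d_j+\nu_j,\qquad X=\sum_jd_j'.$$

Let $z$ and $z'$ be the chains with thresholds $d$ and $d'$, and let $\mathcal P_1=[0,X]$.

In both sequences, each threshold exceeds the sum of the later ones. Solving the chain backwards shows that the zeros of $z_n$ are the numbers $\sum_j\sigma_jd_j$ with $\sigma_1=1$, and likewise for $z_n'$. At a common zero,

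$$\sum_j(\sigma_j-\sigma_j')d_j=\sum_j\sigma_j'\nu_j.$$

The left side is a multiple of $D$ and the right side has absolute value less than $D$, so both vanish. Conversely, a partition gives a common zero with $\sigma=\sigma'$. Thus a partition exists exactly when $z_n+z_n'$ has minimum zero on $\mathcal P_1$.

For a chain we have $\gamma=1$, $\rho=3$ and $\mu=4$. By (3.3),

$$z_n=s_n-3s_{n-1}=s_n+3\sum_{k=1}^{n-1}4^{n-1-k}(s_{k-1}-z_k). \tag{4.1}$$

We realize each of these $n$ terms by a flow problem, up to an affine function of $x$.

A *ladder of length $k$* has nodes $A_0,B_0,\dots,A_k,B_k$. For $j=1,\dots,k$, it has a group of four uncapacitated arcs

$$A_{j-1}\to A_j,\qquad B_{j-1}\to A_j,\qquad B_j\to A_{j-1},\qquad B_j\to B_{j-1}.$$

Give supplies $x$ and $-x$ to $A_0$ and $B_0$. For each $j\le k$, add supplies $-d_j$ and $d_j$ to $A_{j-1}$ and $B_{j-1}$. Let $u_j$ be the total flow on the first two arcs of group $j$, and let $u_0=x$.

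By induction, group $j$ must carry the net amount $a_j=u_{j-1}-d_j$ out of $A_{j-1}$ and the same net amount into $B_{j-1}$. Its last two arcs then also carry $u_j$ in total, and $u_j\ge|a_j|$. Every such value of $u_j$ is attained by sending $(u_j+a_j)/2$ on the first and fourth arcs and $(u_j-a_j)/2$ on the others. The ladder thus realizes the first $k$ pairs of inequalities of $U(x)$, and it leaves $u_k$ units to be moved from $A_k$ to $B_k$.

For the term $s_n$, take a ladder of length $n$ with cost $S_n(u)$, and add a free arc $A_n\to B_n$. By Lemma 1, its optimal cost is $s_n(x)$.

For the term with index $k\le n-1$, take a ladder of length $k-1$. If $k\ge2$, give it the cost $S_{k-1}(u)-u_{k-1}$, whose coefficients are nonnegative. Connect $A_{k-1}$ to $B_{k-1}$ by an arc of unit cost $2$, and also by a route with no unit cost and fixed charge $2d_k$. The cheaper connection costs

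$$\min\{2u_{k-1},2d_k\}=u_{k-1}+d_k-|u_{k-1}-d_k|.$$

By Lemma 1, the optimal total cost is $s_{k-1}(x)-z_k(x)+d_k$ for $k\ge2$. For $k=1$ it is the same expression plus $x$. Divide all costs of this component by $2d_k$, so that its fixed charge becomes $1$.

Build these components for both chains, on disjoint node sets. Let all fixed-charge routes pass through one shared arc of charge $1$ and capacity $X$, joined to the components by free arcs. This capacity suffices because all units of both chains are at most $X$ on $\mathcal P_1$.

Create one scenario per component, in which all other components have zero supplies. Each component has total supply zero, so it receives from the shared arc exactly what it sends to it. Flow in the idle components can therefore be removed without increasing the cost. Each scenario then has the cost computed above.

Finally, give the component for $s_n$ weight $1$ and component $k$ weight $6d_k4^{n-1-k}$, and do likewise for the second chain. Normalize the weights to probabilities, and choose $c$ to cancel the two extra terms in $x$. By (4.1), $\Psi=\kappa(z_n+z_n')+\kappa'$ for known rationals $\kappa>0$ and $\kappa'$. ■

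## 5 Size of the Lower Approximation

We now turn to unconditional bounds. Let $\mathcal T$ be the set of leaves of a branch-and-bound tree for (RV). Leaf $t$ contains a nonempty set $Y_t\subseteq Y$ of integer points, and its linear relaxation has the value function $\phi^t$. A *piece* at $t$ is an affine function $f$ with $f(\beta)\le\phi^y(\beta)$ for all $\beta$ and all $y\in Y_t$. Every dual solution of the relaxation at $t$, or at an ancestor of $t$, gives a piece.

The master problem of Hassanzadeh and Ralphs keeps a list $\mathcal I(t)$ of pieces at each leaf. It replaces $\phi$ in (SP) by

$$\underline\phi(\beta)=\min_{t\in\mathcal T}\ \max_{f\in\mathcal I(t)}f(\beta)\ \le\ \phi(\beta). \tag{DF}$$

**Definition 2** The function (DF) is a *certificate* if the master problem has the same optimal value as (SP). Its *size* is $\sum_t|\mathcal I(t)|$. A tree is *adequate* if replacing $\phi$ by $\min_t\phi^t$ preserves the optimal value.

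The tree that fixes all integer variables is adequate, and so is any tree with which the algorithm stops. No deletion rule can leave the final master problem with fewer pieces than a smallest certificate.

The *sawtooth instance* is obtained by applying Theorem 1 to (3.1), with $n=rK$, $\mathcal P_1=[0,2^n]$ and $\Lambda=2$. It has one first-stage variable, optimal value zero, and encoding length polynomial in $rK$. The tree that fixes all its binary variables has $N=2^r$ leaves. We need the shape of its convex part $C=F+2s_n$.

**Lemma 2** *In the sawtooth instance, $C$ is affine between consecutive multiples of $\tfrac12$ in $[0,2^n]$. At each such multiple in $(0,2^n)$, its slope increases by at least $2$.*

**Proof.** By Example 2, every $z_j$ is affine between consecutive integers. The slope of $F$ rises by $2$ at points of $\mathbb Z+\tfrac12$ and falls by $2$ at integers. It remains to examine $s_n$ at an integer in $(0,2^n)$.

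Such an integer is an odd multiple of $2^{n-j}$ for exactly one $j$. Near it, $z_1,\dots,z_{j-1}$ are affine. The slope of $z_j$ rises by $2$, and the slope of each later unit falls by $2$. The slope of $s_n$ therefore rises by

$$2\cdot3^{n-j}-2\sum_{i>j}3^{n-i}=3^{n-j}+1\ge2.$$

Hence the slope of $C$ rises by at least $4-2=2$. ■

The first part of the next result is a direct use of linear programming duality. The second part shows that not even one piece of that bound can be saved.

**Theorem 4**

1. *Under A1–A3, every adequate tree with $N$ leaves carries a certificate of size at most $KN^K$, formed from dual solutions of its leaf relaxations.*
2. *For all $r,K\ge1$ and $N=2^r$, every certificate for the sawtooth instance contains at least $KN^K$ pieces with pairwise distinct gradients.*

**Proof.** For a tuple $\tau\in\mathcal T^K$, let

$$\Psi_\tau(x)=c^\top x+\sum_\omega p_\omega\phi^{\tau_\omega}(h_\omega-T_\omega x). \tag{5.1}$$

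Minimizing $\Psi_\tau$ over $\mathcal P_1$ is a linear program with a finite optimum. By adequacy, this optimum is at least the optimal value $\Psi^*$ of (SP).

Take an optimal dual solution and divide the multipliers of scenario $\omega$ by $p_\omega$. This gives a dual solution at leaf $\tau_\omega$, and hence a piece $f_{\tau,\omega}$. By strong duality,

$$c^\top x+\sum_\omega p_\omega f_{\tau,\omega}(h_\omega-T_\omega x)\ge\Psi^*\qquad\forall x\in\mathcal P_1. \tag{5.2}$$

Put each $f_{\tau,\omega}$ into $\mathcal I(\tau_\omega)$. Given $x$, let $\tau$ consist of leaves attaining the minima in (DF) for the $K$ scenarios. Then (5.2) shows that the master objective at $x$ is at least $\Psi^*$. This proves the first part.

For the second part, split the right-hand side according to the two blocks of (3.4), so that

$$\phi^y(\beta)=\phi_0(\beta^0)+\phi_1^y(\beta^1).$$

The first block has right-hand side $h^0-T^0x$ in every scenario, and $\phi_0(h^0-T^0x)=C(x)$.

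Fix a zero $\xi$ of $F$ and a scenario $\omega$, and let $\hat\beta=h_\omega-T\xi$. The master objective at $\xi$ is at least $0=\Psi(\xi)$. Since $\underline\phi\le\phi$ and all probabilities are positive, $\underline\phi(\hat\beta)=\phi(\hat\beta)$.

Let $y$ be optimal at $\hat\beta$, and let $t$ be the leaf containing it. Some $f\in\mathcal I(t)$ has $f(\hat\beta)\ge\underline\phi(\hat\beta)=\phi^y(\hat\beta)$, while $f\le\phi^y$ everywhere. Its gradient $\pi=(\pi^0,\pi^1)$ is therefore a subgradient of $\phi^y$ at $\hat\beta$. Equivalently, $\pi$ is an optimal dual solution of (3.4) with $y$ fixed. We claim that $\pi$ determines both $\xi$ and $\omega$.

The number $-(T^0)^\top\pi^0$ is a subgradient of $C$ at $\xi$. An integer lies between any two zeros of $F$, so Lemma 2 shows that the subdifferentials of $C$ at different zeros are disjoint. Hence $\pi$ determines $\xi$.

The multipliers of the rows containing $\theta_1$ sum to one. The rows with $k\ne\omega$ are strictly slack at the optimal solution found in Theorem 1, so their multipliers vanish. Hence $\pi$ determines $\omega$.

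There are $K2^n=KN^K$ pairs $(\xi,\omega)$, and the claim gives a different gradient for each. ■

The lower bound uses only that the sets $Y_t$ cover $Y$ and that the pieces are valid. It therefore holds for arbitrary disjunctions on $y$. It also holds when the relaxations are strengthened by cuts that are affine in $\beta$ and valid for all $\beta$. Finally, it applies to a maximum of several functions (DF), since one of them must be exact at each $\hat\beta$.

## 6 The Algorithm

In iteration $k$, the algorithm solves the $K$ subproblems at a trial point $x^k$ within the current tree, branching where necessary. It stores the resulting dual solutions as pieces, and children inherit the pieces of their parent. It stops if the value of the last master problem equals $\Psi(x^k)$. Otherwise, $x^{k+1}$ is a minimizer of the updated master problem.

One iteration can produce many pieces, so the sharp iteration bound needs its own argument. The argument allows arbitrary trial points, and so it also covers stabilized variants.

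**Theorem 5** *Consider the sawtooth instance, with $N=2^r$. Suppose that every piece comes from an optimal dual solution of a node relaxation, in some scenario and at some trial point in $\mathcal P_1$. If there are fewer than $N^K$ trial points, the master problem has value at most $-\tfrac14$. In particular, the algorithm needs at least $N^K$ iterations, for all choices of branchings and optimal dual solutions.*

**Proof.** Every node relaxation splits into the two blocks of (3.4). Each piece is therefore a sum $f^0(\beta^0)+f^1(\beta^1)$. Here $f^0(h^0-T^0x)$ is a tangent line of $C$ at a trial point, and $f^1\le\phi_1^y$ for every integer point $y$ of the node.

Let $\hat C$ be the maximum of all these tangents. By considering the leaf that contains an optimal $y$, we obtain

$$\underline\phi(h_\omega-Tx)\le\hat C(x)+\phi(h_\omega-Tx)-C(x).$$

The master objective is thus at most $F(x)-(C(x)-\hat C(x))$.

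There are $2N^K$ closed intervals between consecutive multiples of $\tfrac12$ in $\mathcal P_1$. Each trial point lies in at most two of them, so some interval contains no trial point. By Lemma 2, the slope of every available tangent differs by at least $2$ from the slope of $C$ on this interval. A tangent from the left has the smaller slope and is at most $C$ at the left endpoint. The symmetric statement holds for a tangent from the right. At the midpoint, therefore, $C-\hat C\ge\tfrac12$, while $F=\tfrac14$. ■

For comparison, the objective of this instance takes its values in $[0,\tfrac12]$. We finish by showing that, with one first-stage variable, the algorithm is never much slower than Theorem 5 requires.

**Theorem 6** *Assume A1–A3 and $n_1=1$, and let $L$ be the input length. Suppose that each iteration stores a basic optimal dual solution for every leaf and scenario, and that no piece is deleted. If the tree grows by binary branching and never has more than $N$ leaves, the algorithm stops within $N^K\operatorname{poly}(L)$ iterations.*

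**Proof.** Each function $\Psi_\tau$ in (5.1) is a maximum of affine functions obtained from basic dual solutions. These have encoding length polynomial in $L$. Count the endpoints of $\mathcal P_1$ as breakpoints. Then there is a number $Q=2^{\operatorname{poly}(L)}$ with three properties:

- $\mathcal P_1$ has length at most $Q$;
- all nonzero slopes of these affine functions have absolute value in $[1/Q,Q]$;
- distinct breakpoints of any $\Psi_\tau$ are at least $1/Q$ apart.

Set aside the first iteration, the stopping iteration, and the at most $N-1$ iterations in which branching occurs. Charge each remaining iteration $k$ to a tuple $\tau$ of leaves attaining the minima in the master objective at $x^k$.

Let $m_k\le\Psi_\tau$ be the function obtained from (5.1) by replacing each $\phi^t$ with the maximum of its stored pieces. The master objective is at most $m_k$, with equality at its minimizer $x^k$. Hence $m_k(x^k)\le\Psi_\tau^*:=\min_{\mathcal P_1}\Psi_\tau$. Since no branching is needed, $\Psi(x^k)\le\Psi_\tau(x^k)$. Since the algorithm does not stop, $m_k(x^k)<\Psi(x^k)$.

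The pieces stored in iteration $k$ combine into a tangent $\ell_k$ of $\Psi_\tau$ at $x^k$, with some slope $g_k$. If $k'>k$ is charged to the same tuple, then $m_{k'}\ge\ell_k$, and so

$$\ell_k(x^{k'})\le\Psi_\tau^*,\qquad \ell_k(x^{k'})<\Psi_\tau(x^{k'}). \tag{6.1}$$

By the second inequality, at most one iteration charged to $\tau$ has slope zero.

Suppose next that $g_k,g_{k'}<0$, and write $\varepsilon_k=\Psi_\tau(x^k)-\Psi_\tau^*$. The first inequality gives $x^{k'}-x^k\ge\varepsilon_k/|g_k|$. The second then shows that $[x^k,x^{k'})$ contains a breakpoint. The leftmost minimizer of $\Psi_\tau$ is another breakpoint, and it is at least $x^{k'}$ because $g_{k'}<0$. It follows that $\varepsilon_k\ge Q^{-2}$, and hence $\varepsilon_k|g_k|\ge Q^{-3}$.

The tangent at $x^{k'}$ gives $\varepsilon_k\ge\varepsilon_{k'}+|g_{k'}|(x^{k'}-x^k)$. Therefore

$$\frac{\varepsilon_{k'}}{\varepsilon_k}+\frac{|g_{k'}|}{|g_k|}\le1,\qquad\text{which implies}\qquad\varepsilon_{k'}|g_{k'}|\le\tfrac14\,\varepsilon_k|g_k|.$$

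This product never exceeds $Q^3$. So only $O(\log Q)$ iterations with negative slope are charged to $\tau$. Positive slopes are symmetric.

It remains to count the tuples. The branching that raises the number of leaves to $s$ creates $s^K-(s-2)^K$ new tuples. Including the initial tuple, the total is at most $N^K+(N-1)^K$. The number of iterations is thus $O(N^K\log Q)$. ■

## 7 Conclusions

A small tree and a one-dimensional first stage do not make mixed integer recourse easy. Scenarios with one binary variable each, linked by one continuous variable, can encode any mixed binary system with the same total number of binary variables. Under our assumptions and for $N=2^r$, the worst-case size of a smallest certificate is exactly $KN^K$. With one first-stage variable and full reoptimization of the leaves, the worst-case number of iterations is $N^K$ up to a polynomial factor. Neither deleting pieces nor adding cuts that are affine in, and valid for, all right-hand sides lowers the worst-case certificate size.

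Our instances have recourse costs with exponentially large slopes. This is unavoidable for a constant gap when $n_1=1$, since a grid gives a good additive approximation whenever the product of the Lipschitz constant and the length of $\mathcal P_1$ is small. The unconditional bounds concern approximations built from affine pieces. They do not cover dual functions that use rounding, to which only the conditional bounds of Section 4 apply. Also, while Theorem 4 holds for every $n_1$, the iteration bound of Theorem 6 is proved only for $n_1=1$.
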